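# The Cost of a Single Dictionary for Multi-Field Entries in Fixed-Width Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table entry with $d$ independent fields can be stored in an $L$-bit word by concatenating one codeword per field. Encoding fails when the codewords do not fit, and every entry that fits must be decodable. Using one code for all fields saves dictionary space. Rottenstreich and Cassuto optimized such a code for two fields, on the premise that it must be a prefix code. We show that the premise is false, and determine the worst-case cost of a single code for fixed $d$ and growing $L$. Matching the success probability of $d-1$ prefix codes followed by a padding-invariant code costs $(1-\frac2d+o(1))\log L$ extra bits. Matching arbitrary separate codes, where the fields may have different distributions, costs $(1-\frac1{d-1}+o(1))\log L$. A single prefix code needs $(1+o(1))\log L$ in both cases. For two identically distributed fields, 11 extra bits suffice to match even joint coding, and the prefix restriction loses a worst-case factor $\Theta(\sqrt L)$ in success probability. The main tool is a Kraft-type theorem, with optimal exponent, for codes whose words are concatenated exactly $d$ at a time.

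**Index Terms:** Data compression, fixed-width memories, non-prefix codes, Kraft inequality, lower bounds.

## I. Introduction

When a code is applied to an unbounded stream of elements, nothing is lost by making it a prefix code. This is the Kraft–McMillan theorem [3]. A fixed-width memory asks less of a code. A memory word holds exactly $d$ codewords, and the decoder only sees combinations that fit in $L$ bits.

Rottenstreich and Cassuto [1] studied this setup for $d=2$, with the objective of maximizing the probability $P_{success}$ that an entry fits. Their first algorithm finds the best pair of a prefix code and a padding-invariant code. Their second algorithm is for devices that can store only one dictionary. There they state that parsing the fields requires a prefix code, and they find the best prefix code. They leave $d>2$ open.

A small example shows that a single code can do better. Let $L=4$, and let both fields have the distribution and the code of Table I.

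**Table I.** A single non-prefix code for two fields. The entry $(a,a)$ is stored as 1100.

| Element $x$ | Prob. | Codeword | Word for $(a,x)$ | Word for $(x,a)$ |
|---|---|---|---|---|
| $a$ | 0.75 | 1 | | |
| $b$ | 0.05 | 000 | 1000 | 0001 |
| $c$ | 0.05 | 001 | 1001 | 0011 |
| $d$ | 0.05 | 010 | 1010 | 0101 |
| $e$ | 0.05 | 011 | 1011 | 0111 |
| $f$ | 0.05 | 110 | 1110 | 1101 |

The Kraft sum is $9/8$, yet the eleven entries that fit give distinct words, and $P_{success}=0.9375$. The best single prefix code has lengths $(1,3,3,3,3)$ and attains $0.8625$.

We ask how much a single code loses when it is not required to be a prefix code. We measure the loss by the extra width it needs, in the worst case, to match the success probability of separate codes. Call a scheme *standard* if it consists of $d-1$ prefix codes followed by a padding-invariant code. This is the $d$-field form of the first scheme of [1]. Table II gives the answer.

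**Table II.** Worst-case extra width for fixed $d\ge2$, up to $o(\log L)$ bits.

| Scheme to be matched | Single prefix code | Best single code |
|---|---|---|
| Standard | $\log L$ | $\frac{d-2}{d}\log L$ |
| Arbitrary separate codes | $\log L$ | $\frac{d-2}{d-1}\log L$ |

The upper bounds hold for all distributions. The lower bound $\frac{d-2}{d-1}\log L$ uses fields with different distributions, and the other lower bounds use identically distributed fields.

We also determine how far the optimal single prefix code can be improved at the same width. The largest gain in success probability is a factor $L^{1-1/d+o(1)}$. In the setting of [1, Section IV], with two identically distributed fields, it is $\Theta(\sqrt L)$. This gain occurs on the Zipf distribution with parameter $1/2$, which appears in the experiments of [1].

*Paper organization.* Section II defines the model. Section III proves the Kraft-type theorem. Section IV establishes the right column of Table II and treats two fields separately. Section V bounds the performance of single prefix codes. Section VI lists open problems.

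*Relevant prior work.* The fixed-width problem was posed in [2], and the closest work to ours is [1]. Our counting bound is the first step of Karush's proof of McMillan's theorem [4]. Kraft's inequality is known to be unnecessary for one-to-one codes [5], [6], which are the case $d=1$, and for constrained sources [7]. Sets with distinct ordered $d$-fold products have been studied in finite groups [8], [9]. None of these works constructs codes with prescribed lengths for $d\ge2$ unconstrained codewords beyond the Kraft bound.

Our construction borrows several devices. Markers made of zero runs come from synchronization codes [10]. The checksum that rotates from word to word is in the spirit of [8]. Bounding the load of a linear hash function through independent subsets is a standard argument (see [11] for this problem), as is restricting digits to avoid carries. For two fields we use the fix-free codes of [12].

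## II. Model and Problem Formulation

Logarithms are binary unless a base is shown. The number of fields $d\ge2$ is fixed, implied constants may depend on $d$, and the parameters $L$ and $N$ are sufficiently large. We write
$$\gamma=1-1/d.$$

### A. Definitions

**Definition 1 (Entry Distribution).** An entry distribution $D=(P_1,\dots,P_d)$ consists of $d$ positive distributions on a finite set $S$. The fields of an entry $(x_1,\dots,x_d)$ are drawn independently from them.

A *code* is an injective map from a subset of $S$ to binary strings.

**Definition 2 (Entry Coding Scheme).** Given codes $\sigma_1,\dots,\sigma_d$ and a width $L$, an entry *fits* if all its elements have codewords and $\sum_j|\sigma_j(x_j)|\le L$. It is then stored as $\sigma_1(x_1)\cdots\sigma_d(x_d)$, padded with zeros to $L$ bits. The codes form a *scheme* $\Sigma$ of width $L$ if distinct fitting entries give distinct words. The probability that an entry fits is $P_{success}(D,\Sigma)$.

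This is the encoding rule of [1, Construction 0], without restrictions on the codes. A scheme $\Sigma'$ *covers* $\Sigma$ if every entry that fits in $\Sigma$ also fits in $\Sigma'$.

**Definition 3 (Classes of Schemes).** A scheme is *standard* if $\sigma_1,\dots,\sigma_{d-1}$ are prefix codes and $\sigma_d$ is padding-invariant, meaning that its words remain distinct when trailing zeros are deleted. It is a *single-code scheme* if $\sigma_1=\dots=\sigma_d$. For a given $D$, let $P_{pre}(L)$ be the largest success probability of a single prefix code at width $L$.

We use the padding-invariant code $\hat\sigma$ of [1]. It maps the $i$-th element to the binary representation of $i-1$, least significant bit first. This word has length $\lceil\log i\rceil$, and it ends in 1 when $i\ge2$.

**Definition 4 ($d$-Decodable Code).** A set of words is *$d$-decodable* if distinct ordered $d$-tuples of its words have distinct concatenations.

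A $d$-decodable code whose words end in 1 is a single-code scheme at every width, because the padding can be removed.

**Definition 5 (Profile).** The profile of an assignment of lengths to elements is $\alpha(\ell)=2^{-\ell}\cdot\#\{\text{elements of length }\ell\}$. Its Kraft sum is $\sum_\ell\alpha(\ell)$.

### B. Two elementary facts

**Property 1.** The profiles of the codes in a scheme of width $L$ satisfy $(\alpha_1*\dots*\alpha_d)(n)\le1$ for all $n\le L$, where $*$ denotes convolution.

*Proof.* The entries of total length $n$ give distinct $n$-bit strings. ∎

**Lemma 1.** Let $f_1,\dots,f_d:\{0,\dots,L\}\to[0,2]$ and $V=\sum_{n\le L}(f_1*\dots*f_d)(n)$. There are positive functions $K_j$ such that $\sum_{j,\ell}f_j(\ell)/K_j(\ell)=O(\log L)$ and
$$\prod_jK_j(\ell_j)\le V+2^d\quad\text{whenever }\sum_j\ell_j\le L.$$

*Proof.* Let $\delta=(2L+2)^{-d}$ and $K_j(\ell)=\delta+\sum_{\ell'\le\ell}f_j(\ell')$. Then $f_j(\ell)/K_j(\ell)\le\ln(K_j(\ell)/K_j(\ell-1))$, which telescopes to $O(\log L)$. In the expansion of the product, the term without $\delta$ is at most $V$, and each other term is at most 1. ∎

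## III. A Kraft-Type Theorem for $d$ Codewords

### A. Observations on the problem

By Young's convolution inequality, a profile passes the test of Property 1 if
$$\sum_\ell\alpha(\ell)^{d/(d-1)}\le1.\tag{1}$$
This only says that there are enough strings. We show that, after a small lengthening, (1) also suffices to parse them without error. The profile is arbitrary, so one concatenation may mix very short words with very long ones, and common lengths with rare ones.

**The main idea.** Suppose that lengths $n$ have weights $w(n)$ summing to 1. A prefix code spends $\log(1/w(n))$ bits to announce the length. We spend only a fraction $\gamma$ of this. Each long word contains a marker, whose position satisfies $d-1$ linear equations for every $d$ symbols in a hash of the length. These equations turn an error in one word boundary into a shifted error in the next. The two outer boundaries have no error, and with only $d$ words this forces all errors to vanish.

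To handle words of different sizes, we apply the argument to the highest block of digits in which two parsings differ. To handle different weights, we use nested hashes.

### B. Hashing the lengths

Let $M=\lceil(\log2N)^{1/5}\rceil$ and $m=M^3$. Choose a prime $q\in[2^M,2^{M+1}]$ and put $Q=q^m$. Then $Q^M\ge2N$. We group the base-$q$ digits of an integer $0\le n<2N$ into *blocks* $n[0],\dots,n[M-1]\in\mathbb F_q^m$, where $n[0]$ is least significant.

Let $r=CM^4$, for an integer constant $C$ fixed below. A length $n$ is *valid* if $dr<n<2N$ and $n\equiv r\pmod{dr}$. Fix a distribution $w$ on the valid lengths. Until Theorem 5, all lengths lie in its support.

Let $w_i(n)$ be the probability that block $i$ of a $w$-random length equals $n[i]$, given that the higher blocks equal those of $n$. Define
$$e_i(n)=\min\{m,\lceil\log_q(1/w_i(n))\rceil\}.$$
Since $\prod_iw_i(n)=w(n)$,
$$\sum_ie_i(n)\le\log_q(1/w(n))+M.\tag{2}$$
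Let $I_i(n)$ be the set of blocks $n'[i]$, taken over lengths $n'$ that agree with $n$ above block $i$ and have $e_i(n')=e_i(n)$. Then $|I_i(n)|\le q^{e_i(n)}$. This is trivial if $e_i(n)=m$, and otherwise each member has conditional probability at least $q^{-e_i(n)}$.

Put $G(e)=\lceil(e+2M^2)/d\rceil$. We use linear forms $h_{g,a}:\mathbb F_q^m\to\mathbb F_q$ for $1\le g\le G(m)$ and $1\le a\le d$. Let $H_e$ be the linear map consisting of the forms with $g\le G(e)$.

**Lemma 2.** The forms can be chosen so that

(i) for all $n$ and $i$, each fiber of $H_{e_i(n)}$ contains at most $q^{M^2}$ points of $I_i(n)$;

(ii) the forms $h_{g,a}-h_{g,a+1}$, for $g\le G(m)$ and $a<d$, are linearly independent.

*Proof.* Choose the forms uniformly and independently. If (i) fails for a set with parameter $e$, then some $M^2+1$ affinely independent points of that set have the same hash. This has probability at most
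$$q^{e(M^2+1)}\,q^{-(e+2M^2)M^2}\le q^{M^3-2M^4}.$$
There are at most $Mq^{M^4}$ sets, so (i) fails with probability $o(1)$.

The forms in (ii) are uniform and stochastically independent. Their number is at most $\gamma(m+2M^2)+d<m$, so they are linearly dependent with probability at most $1/q$. ∎

### C. The code

For a length $n$, let $U$ be the largest power of $Q$ with $QU\le n$, or $U=1$ if $n<Q$. Thus $n<Q^2U$. Block $i$ is *low* for $n$ if $Q^i<U$.

When $U>1$, a position $s$ is *allowed* if $dU\le s<(d+1)U$ and, for every low block $i$,
$$h_{g,a}(s[i])=h_{g,a+1}(s[i]-n[i])\qquad(g\le G(e_i(n)),\ a<d).\tag{3}$$

The *tag* of $(n,s)$ records the following.

1. The numbers $\log_QU$ and $\lfloor n/U\rfloor$.
2. For each low block $i$, the number $e_i(n)$, and the index of $n[i]$ among the points of $I_i(n)$ in its fiber of $H_{e_i(n)}$.
3. For each digit $\delta$ in a low block of $n$ or $s$, the number $\lfloor d\delta/q\rfloor$.

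When $U=1$, only item 1 is present. Each item takes $O(M^4)$ bits, with constants independent of $C$. For item 2 this follows from Lemma 2(i). We fix $C$ so that the tag can be written in $r$ bits.

To compute the *checksum* of a string, cut it into $r$-bit pieces numbered from 0. For each residue modulo $d$, take the XOR of the pieces whose numbers have that residue. The checksum is the list of these $d$ strings.

**Construction 1.** If $U=1$, the codewords of length $n$ have the form $z\,u\,1$. If $U>1$, let $k=dr+\lceil\log(Q^2U)\rceil+1$. The codewords of length $n$ then have the form
$$z\,1\,u\,1\,0^k\,1\,v\,1,$$
where the number $s$ of bits before the *marker* $0^k$ is allowed, and neither $u$ nor $v$ contains $0^k$. In both cases, $z$ is the unique $dr$-bit string that makes the checksum of the word equal to $(\text{tag},0,\dots,0)$.

If $U>1$, then $U\ge2^{M^4}$, whereas $k=O(M^5)$. So the displayed form exists for every allowed $s$, and the marker is at distance at least $dU$ from both ends of the word. Since $k>dr$, the marker is the only occurrence of $0^k$ in the word.

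**Lemma 3.** Construction 1 has at least $w(n)^\gamma2^{n-E}$ words of length $n$, where $E=O(M^4)$.

*Proof.* If $U=1$, there are $2^{n-dr-1}$ words. Suppose $U>1$. Equations (3) prescribe the values of the forms $h_{g,a}-h_{g,a+1}$ on $s[i]$. By Lemma 2(ii) and (2), the number of allowed positions is
$$U\,q^{-(d-1)\sum_{i\text{ low}}G(e_i(n))}\ge U\,w(n)^\gamma q^{-O(M^3)}.$$
Random strings $u,v$ contain $0^k$ with probability at most $n2^{-k}\le1/2$. So each position gives at least $2^{n-dr-k-5}$ words. The claim follows from $2^k\le2^{dr+2}Q^2U$. ∎

**Lemma 4.** The set of words in Construction 1 is $d$-decodable.

*Proof.* Suppose $x_1\cdots x_d=x'_1\cdots x'_d$. Denote the lengths by $n_j,n'_j$ and the marker positions, where present, by $s_j,s'_j$. It suffices to show $n_j=n'_j$ for all $j$.

*The tags agree.* The number of pieces in each word is 1 modulo $d$. Hence the checksum of the concatenation is the list of the $d$ tags, and $x_j$ has the same tag as $x'_j$.

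*The relevant markers coincide.* Suppose some lengths differ. Let $i$ be the highest block for which
$$J=\{j:n_j[i]\ne n'_j[i]\}$$
is nonempty. Then $|n_l-n'_l|<Q^{i+1}$ for all $l$.

Take $j\in J$. By item 1 of the tag, $x_j$ and $x'_j$ have the same value $U_j$ and the same marker length, and block $i$ is low for both. So $U_j\ge Q^{i+1}$, and corresponding endpoints of $x_j$ and $x'_j$ are less than $dU_j$ apart. The marker of $x_j$ therefore lies inside $x'_j$, and must be the marker of $x'_j$. This gives
$$\sum_{l<j}(n_l-n'_l)+(s_j-s'_j)=0\quad(j\in J).\tag{4}$$
We also have $\sum_{l\le d}(n_l-n'_l)=0$.

*There are no carries.* By items 1 and 3, corresponding digits of $n_l$ and $n'_l$ differ by less than $q/d$. The same holds for $s_j$ and $s'_j$. Each of the equations above has at most $d$ differences, so it reads $\sum_tc_tq^t=0$ with integers $|c_t|<q$. The first nonzero $c_t$ would be divisible by $q$, so all $c_t$ vanish. Thus the equations hold digit by digit, and in particular in block $i$.

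*The errors vanish.* Write $J=\{j_1<\dots<j_t\}$ and define
$$y_c=\sum_{l\le c}\big(n_{j_l}[i]-n'_{j_l}[i]\big)\in\mathbb F_q^m\qquad(0\le c\le t).$$
Then $y_0=y_t=0$, and (4) gives $s_{j_c}[i]-s'_{j_c}[i]=-y_{c-1}$. By item 2, $e_i(n_j)=e_i(n'_j)$ for $j\in J$. Let $e$ be the least of these values. Subtracting equations (3) for $x_{j_c}$ and $x'_{j_c}$ yields
$$h_{g,a}(y_{c-1})=h_{g,a+1}(y_c)\qquad(g\le G(e),\ a<d,\ 1\le c\le t).$$
If $a>c$, iterating this identity backward gives $h_{g,a}(y_c)=h_{g,a-c}(y_0)=0$. If $a\le c$, then $a+t-c\le d$, and iterating forward gives $h_{g,a}(y_c)=h_{g,a+t-c}(y_t)=0$. So $H_e(y_c)=0$ for all $c$.

Choose $j\in J$ with $e_i(n_j)=e$. The blocks $n_j[i]$ and $n'_j[i]$ lie in the same set $I_i(n_j)=I_i(n'_j)$ and in the same fiber of $H_e$. By item 2 they have the same index there. They are therefore equal, contradicting $j\in J$. ∎

**Theorem 5.** Suppose elements are assigned lengths $\ell(x)\in\{0,\dots,N\}$ whose profile satisfies (1). Then there is a $d$-decodable code $\sigma$, all of whose words end in 1, with
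$$|\sigma(x)|\le\ell(x)+O\big((\log N)^{4/5}\big).$$
If the exponent in (1) is replaced by any larger constant, a lengthening of $\Omega(\log N)$ is necessary in the worst case.

*Proof.* Take $E\ge dr$ in Lemma 3. Let $n(\ell)$ be the least valid length that is at least $\ell+E+1$. By (1), there is a distribution $w$ with $w(n)\ge\sum_{\ell:n(\ell)=n}\alpha(\ell)^{1/\gamma}$. The number of elements sent to length $n$ is at most
$$w(n)^\gamma\sum_{\ell\le n-E-1}2^\ell\le w(n)^\gamma2^{n-E}.$$
Lemmas 3 and 4 provide their codewords.

Now take an exponent $p>d/(d-1)$, and put $\lfloor2^\ell N^{-1/p}\rfloor$ elements at each length $1\le\ell\le N$. After a lengthening by at most $E'\le N$, the Kraft sum is $\Omega(2^{-E'}N^{1-1/p})$. The counting in Property 1 bounds it by $(2dN+1)^{1/d}$. Since $1-1/p>1/d$, we get $E'=\Omega(\log N)$. ∎

## IV. The Cost of Using the Same Code for All Fields

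### A. Replacing separate codes by a single code

Fix a scheme $(\sigma_1,\dots,\sigma_d)$ of width $L$. For $0\le\ell\le L$, define
$$A_{j,\ell}=\{x:|\sigma_j(x)|\le\ell\},\qquad\beta_j(\ell)=2^{-\ell}|A_{j,\ell}|\le2.$$
The function $\beta_j$ is the convolution of $\alpha_j$ with $(2^{-t})_{t\ge0}$. So Property 1 gives
$$(\beta_1*\dots*\beta_d)(n)\le2^d\qquad(n\le L).\tag{5}$$

**Lemma 6.** Let $w_j(\ell)\ge0$ be weights of total $O(\log L)$. There is a $d$-decodable code $\sigma$, with words ending in 1, such that whenever $x\in A_{j,\ell}$ and $w_j(\ell)>0$,
$$|\sigma(x)|\le\ell+\log\beta_j(\ell)+\gamma\log\frac1{w_j(\ell)}+O\big((\log L)^{4/5}\big).$$

*Proof.* We may scale the weights to have total at most 1, since this changes the bound by $O(\log\log L)$. For $0\le k\le L+1$, let $B_k$ be the union of the nonempty sets $A_{j,\ell}$ with $\lceil\log|A_{j,\ell}|\rceil=k$. The sets of each field are nested, so $|B_k|\le d2^k$. Let $\omega(k)$ be the larger of $1/(L+2)$ and the total weight of these sets. Then $\sum_k\omega(k)\le2$.

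Put $t=\lceil\log(L+2)\rceil+1$. Offer each element of $B_k$ the length
$$k+\lceil\gamma\log(1/\omega(k))\rceil+\lceil\log(2td)\rceil,$$
and give each element its shortest offer. Any one length is offered by at most $t$ values of $k$, and each of them adds at most $\omega(k)^\gamma/(2t)$ to the profile. Hence $\sum_\ell\alpha(\ell)^{1/\gamma}\le2^{-1/\gamma}\sum_k\omega(k)\le1$. Apply Theorem 5 with $N=2L$. ∎

**Theorem 7.**

(a) Every standard scheme of width $L$ is covered by a single-code scheme of width $L+\frac{d-2}{d}\log L+O((\log L)^{4/5})$.

(b) Every scheme of width $L$ is covered by a single-code scheme of width $L+\frac{d-2}{d-1}\log L+O((\log L)^{4/5})$.

*Proof.* Every fitting entry lies in a product $A_{1,\ell_1}\times\dots\times A_{d,\ell_d}$ with $\sum_j\ell_j=L$. We choose weights for Lemma 6 and bound the excess of the new length over $L$. Terms of size $O((\log L)^{4/5})$ are omitted.

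(a) Take $w_j=\beta_j$ for $j<d$, and
$$w_d(\ell)=1/L+(\beta_1*\dots*\beta_{d-1})(L-\ell).$$
The total weight is $O(1)$ by Kraft's inequality. Let $a=-\sum_{j<d}\log\beta_j(\ell_j)$. Then $w_d(\ell_d)\ge\max\{2^{-a},1/L\}$, so the excess is at most
$$-a+\gamma a+\gamma\min\{a,\log L\}\le(1-2/d)\log L.$$

(b) Apply Lemma 1 to $\beta_1,\dots,\beta_d$. By (5), $V=O(L)$. Take
$$w_j(\ell)=\frac{\beta_j(\ell)}{K_j(\ell)}+\sum_{\substack{n_1+\dots+n_d=L\\ n_j=\ell}}\ \prod_i\beta_i(n_i).$$
The total weight is $O(\log L)$, by Lemma 1 and (5).

Let $a=-\sum_{j\le d}\log\beta_j(\ell_j)$. The second term gives $w_j(\ell_j)\ge2^{-a}$ for every $j$. The first gives $\prod_jw_j(\ell_j)=\Omega(2^{-a}/L)$. So the excess is at most
$$\min\{(d-2)a,\ \gamma\log L-a/d\}.$$
The first expression is nondecreasing in $a$ and the second is decreasing. At $a=\frac{\log L}{d-1}$ both equal $\frac{d-2}{d-1}\log L$. ∎

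### B. Matching lower bounds

Both coefficients in Theorem 7 are zero for $d=2$. We show that for $d\ge3$ they are optimal, even if the single code only has to match the success probability.

**Theorem 8.** Let $d\ge3$. There are identically distributed fields and a standard scheme of width $L$ such that every single-code scheme with at least the same success probability has width
$$L'\ge L+\tfrac{d-2}{d}\log L-\log\log L-O(1).$$

*Proof.* Set
$$g=\lceil\log L\rceil,\quad R=\Big\lfloor\frac L{4d^2g}\Big\rfloor,\quad\rho=\lceil\log R\rceil,\quad k=\Big\lfloor\frac{L-g(R+1)-\rho-d}{d-2}\Big\rfloor.$$
Then $\rho\le g$, $k\ge L/d$ and $gR+\rho\le L/(2d^2)$.

The set $S$ consists of $2^k$ *special* elements and disjoint sets $T_1,\dots,T_R$ of *ordinary* elements, with $|T_i|=2^{gi}$. Up to normalization, $T_i$ has mass $\varepsilon^i$ and the special set has mass $\varepsilon^{R+1}$. The distribution is uniform within each set.

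*The standard scheme.* In the first $d-1$ fields, use a prefix code with length $gi+\rho+1$ on $T_i$ and $k+1$ on special elements. In the last field use $\hat\sigma$, listing $T_1,\dots,T_R$ first. Its lengths are at most $gi+1$ and $k+1$, respectively.

Every entry with at most $d-3$ special elements fits, because $k\ge d(gR+\rho)$. An entry with $d-2$ special elements and ordinary elements from $T_i$ and $T_{i'}$ has length at most
$$(d-2)k+g(i+i')+2\rho+d.$$
This bound drops by $\rho$ if the last field is ordinary. So the entry fits if $i+i'\le R$, and also if $i+i'=R+1$ and the last field is ordinary.

Let $\mathcal C$ be the event that there are $d-2$ special elements and $i+i'=R+1$. Given $\mathcal C$, the last field is ordinary with probability $2/d$. As $\varepsilon\to0$ with $L$ fixed, the failing entries outside $\mathcal C$ have probability $o(\Pr(\mathcal C))$, since they carry higher powers of $\varepsilon$. Choose $\varepsilon$ so that the failure probability is at most $(1-1/d)\Pr(\mathcal C)$. A single code $\sigma$ that is at least as good then has
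$$\Pr(\text{entry fits}\mid\mathcal C)\ge1/d.\tag{6}$$

*The single code.* Let $c=\lceil\log(2d^2)\rceil$. Condition on $\mathcal C$ and on which fields are special. Call a special element *short* if its codeword has length less than $k-c$. A special field is short with probability at most $2^{-c}$. By (6), some fitting entry has a special element that is not short. Hence $L'\ge k-c\ge L/(2d)$.

Call $x\in T_i$ *short* if
$$|\sigma(x)|<gi+\log R-\tfrac1d\log(L'+1)-c.$$
These codewords have length at most $L/(2d^2)\le L'/d$, so any $d$ of them fit. By Property 1, their Kraft sum is at most $(L'+1)^{1/d}$. Under the conditioning, an ordinary field equals a given $x\in T_i$ with probability $2^{-gi}/R$. For short $x$, this is less than $2^{-|\sigma(x)|}(L'+1)^{-1/d}2^{-c}$. So an ordinary field is also short with probability at most $2^{-c}$.

Since $d2^{-c}<1/d$, some fitting entry of $\mathcal C$ has no short element. Therefore
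$$L'\ge(d-2)k+g(R+1)+2\log R-\tfrac2d\log(L'+1)-dc.$$
The right side is $L+\log R-\frac2d\log(L'+1)-O(1)$. We may assume $L'\le2L$, and the claim follows. ∎

**Theorem 9.** Let $d\ge3$. There are an entry distribution, with different distributions in the fields, and a scheme of width $L$ such that every single-code scheme with at least the same success probability has width
$$L'\ge L+\tfrac{d-2}{d-1}\log L-\log\log L-O(1).$$

*Proof.* Let $B=2R+1$ be the largest odd integer with $B^{d-1}\le L/(2d)$. Put $\rho=\lceil\log B\rceil$ and $k=\lfloor(L-\rho-1)/d\rfloor$. Define $c_j=B^{j-1}$ for $j<d$, and $c_d=-\sum_{j<d}c_j$. The letter $b$ denotes an integer in $[-R,R]$, so that $|c_jb|<k/2$.

Let $S=\{1,\dots,2^{2k}\}$. Let $t_j(x)$ be the least number $t$ of the form $c_jb$ with $x\le2^{k+t}$. If there is none, put $t_j(x)=dk$ and give $x$ no codeword in field $j$. Take $P_j(x)$ proportional to $\varepsilon^{t_j(x)}$, where $\varepsilon=1/(2|S|^d)$. Call an entry *required* if $\sum_jt_j(x_j)\le0$. Each required entry is more probable than all non-required entries together.

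*The separate codes.* In field $j$, write $x-1$ in exactly $k+t_j(x)$ bits. In the last field, append $\rho$ bits that specify its value of $b$, and then a 1. Every required entry fits.

To decode, remove the padding and read the last field's value of $b$ from the end. The total length then determines $\sum_{j<d}B^{j-1}b_j$, where $b_j$ is the value in field $j$. Balanced base-$B$ expansions are unique, so all boundaries are determined.

*The single code.* A single code that is at least as good must fit every required entry. Let $k+c_jb+v_j(b)$ be the length of its longest codeword among the first $2^{k+c_jb}$ elements. These words are distinct, so $v_j(b)\ge0$.

Put $e=L'-dk$. For each $b$, all entries with $x_j\le2^{k+c_jb}$ for every $j$ are required. Hence
$$\sum_jv_j(b)\le e\quad\text{for all }b.\tag{7}$$

Let $Z$ be the set of tuples $(b_1,\dots,b_d)$ with sum zero. Then $|Z|=\Omega(R^{d-1})=\Omega(L)$. By (7), the average of $\sum_iv_j(b_i)$ over $j$ and over $Z$ is at most $e$. This sum is a nonnegative integer. By Markov's inequality, there is a $j$ for which it is at most $e$ on at least $|Z|/(e+1)$ tuples.

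For each such tuple, the $2^{dk-d}$ entries with
$$2^{k+c_jb_i-1}<x_i\le2^{k+c_jb_i}\qquad(1\le i\le d)$$
all fit, because the same code is used in every field. Different tuples give disjoint sets of entries, and at most $2^{L'}$ entries fit. So $(e+1)2^e=\Omega(L)$, which gives $e\ge\log L-\log\log L-O(1)$. Finally, $dk=L-\frac{\log L}{d-1}-O(1)$. ∎

Theorems 7(a) and 9 together show that, for $d\ge3$, standard schemes are not optimal among separate codes either. They can need $(\frac{d-2}{d(d-1)}-o(1))\log L$ extra bits or more.

### C. Two fields

For two identically distributed fields, a constant overhead suffices even against a joint code. Number the elements in non-increasing order of probability. The best joint code of width $L$ encodes a set $Y_L$ of the $2^L$ most probable pairs, or all pairs if there are fewer. We break ties lexicographically, so that $Y_L$ is closed under decreasing either coordinate.

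We use the following result of [12]. If positive integer lengths have Kraft sum at most $1/2$, then there is a binary *fix-free* code with these lengths, that is, one in which no word is a prefix or a suffix of another.

**Theorem 10.** For two identically distributed fields, there is a single-code scheme of width $L$ whose success probability is at least that of the best joint code of width $L-11$.

*Proof.* Let $n$ be the even number among $L-11$ and $L-10$. Call the elements $i\le2^{n/2}$ *frequent* and the others *rare*. Every pair in $Y_n$ contains a frequent element.

For frequent $i$, let $r_i$ be the maximum of $2^{n/2}$ and of all $j$ with $(i,j)\in Y_n$ or $(j,i)\in Y_n$. At least $r_i-2^{n/2}$ pairs of $Y_n$ consist of $i$ and a rare element. So $\sum_ir_i\le2^{n+1}$, and the lengths $n+3-\lceil\log r_i\rceil$ have Kraft sum at most $1/2$. Let $f$ be a fix-free code with these lengths, and define
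$$\sigma(i)=0\,f(i)\,1\quad(i\text{ frequent}),\qquad\sigma(j)=1^5\,\hat\sigma(j)\quad(j\text{ rare}).$$

Two frequent words take at most $n+10$ bits. So do a frequent $i$ and a rare $j\le r_i$. Hence all of $Y_n$ fits. Two rare words take at least $n+12$ bits and never fit.

All words end in 1, so the decoder can remove the padding. If the first bit is 0, it finds the first word by the prefix property of $f$. Otherwise the second word is frequent, and the decoder finds it from the right end by the suffix property. ∎

## V. Comparison with the Optimal Single Prefix Code

### A. Limits on the gain

**Lemma 11.** For integers $0\le e\le L/d-d$, we have $P_{pre}(L+e)\le(1+2^{e+d})P_{pre}(L)$.

*Proof.* Let $\tau$ be optimal at width $L+e$. For $z\in\{0,1\}^{e+d}$, define a prefix code $\tau_z$ as follows. In words that begin with $z$, replace this $z$ by 1. Put a 0 before all other words.

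An entry whose $\tau$-length lies in $(L,L+e]$ has a word of length at least $e+d$. If $z$ is the start of that word, the entry fits in $L$ bits under $\tau_z$. So each entry that fits under $\tau$ at width $L+e$ fits at width $L$ under $\tau$ or under some $\tau_z$. ∎

**Theorem 12.** Let $\Sigma$ be any scheme of width $L$, and $D$ any entry distribution.

(a) $\Sigma$ is covered by a single prefix code of width $L+\log L+O(\log\log L)$.

(b) $P_{success}(D,\Sigma)=O(L^\gamma\log^dL)\cdot P_{pre}(L)$.

(c) For two identically distributed fields, the factor in (b) is $O(\sqrt L)$.

*Proof.* A *box* is a product $J=J_1\times\dots\times J_d$ of intervals in $\{0,\dots,L\}$. Apply Lemma 1 to the restrictions of $\alpha_j$ to $J_j$, and write $V(J)$ for the resulting $V$. By Property 1, $V(J)\le L+1$. Let $T=O(\log L)$ bound the sum in that lemma.

Offer each element with $\sigma_j$-length $\ell\in J_j$ the length $\ell+\lceil\log(TK_j(\ell))\rceil$. All offers together have Kraft sum at most 1, so the shortest offers define a prefix code. It lengthens each fitting entry with lengths in $J$ by at most an integer $e(J)\ge0$, where
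$$2^{e(J)}=O\big((V(J)+1)\log^dL\big).$$
The full box proves (a). Denote its value of $e(J)$ by $e_0$.

(b) The entries of length at most $L-e_0$ have probability at most $P_{pre}(L)$. For the others, cut each axis into intervals of $s=\lceil L^\gamma\rceil$ lengths. Only $O((L/s)^{d-1})=O(L^\gamma)$ of the resulting boxes contain a tuple with sum in $(L-e_0,L]$. All tuples in these boxes have sum greater than $L-e_0-ds$. By Property 1, their values $V(J)$ add up to at most $e_0+ds=O(L^\gamma)$.

By Lemma 11, the fitting entries with lengths in $J$ have probability $O((V(J)+1)\log^dL)\,P_{pre}(L)$. Summing over the boxes proves (b).

(c) It suffices to bound $\Pr(Y_L)$. For $0\le k\le L$, let $r_k$ be the number of pairs of $Y_L$ with first coordinate $2^k$, and ignore those $k$ with $r_k=0$. The rectangles $[1,2^{k+1})\times[1,r_k]$ cover $Y_L$.

Put $\theta_k=2^{k-L}r_k\le1$. Each row in $(2^{k-1},2^k]$ has at least $r_k$ pairs, so $\sum_k\theta_k\le2$. By Cauchy–Schwarz, $\sum_k\sqrt{\theta_k}=O(\sqrt L)$. We can therefore split the indices into $O(\sqrt L)$ groups, each with $\sum\sqrt{\theta_k}\le1$.

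For each $k$ in a group, offer length $k+\lceil\log(1/\sqrt{\theta_k})\rceil+2$ to the elements in $[1,2^{k+1})$, and length $\lceil\log(r_k/\sqrt{\theta_k})\rceil+1$ to those in $[1,r_k]$. These offers satisfy Kraft's inequality, and all rectangles of the group fit in $L+5$ bits. By Lemma 11, their union has probability $O(P_{pre}(L))$. ∎

### B. Zipf distributions

The experiments in [1] include Zipf distributions with parameters $1/2$ and $2$. We now show that Zipf distributions make Theorem 12 tight, and that a large gain remains when the success probability is close to 1.

**Theorem 13.** Let all fields have distribution $P(i)=i^{-\mu}/Z$ on $\{1,\dots,2^L-1\}$, where $Z$ is the normalizing constant.

(a) For $\mu=1/d$, there are a single-code scheme and a standard scheme of width $L$, each with success probability at least $L^{\gamma-o(1)}P_{pre}(L)$. A single prefix code needs width $L+(1-o(1))\log L$ to match either one. For $d=2$, a single code attains $\Omega(\sqrt L)\,P_{pre}(L)$.

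(b) For $\mu=2$, some single-code scheme of width $L$ fails with probability at most $L^{2d-2+o(1)}2^{-L}$. Every single prefix code of width $L$ fails with probability $\Omega(L^{2d-1}2^{-L})$.

*Proof.* For $0\le k<L$, let *level* $k$ consist of the elements in $[2^k,2^{k+1})$. Giving level $k$ the length $k+\lceil\gamma\log L\rceil$ satisfies (1). By Theorem 5, a single code fits all entries whose levels sum to at most an integer
$$m=L-(d-1+o(1))\log L.$$
So does the standard scheme with lengths $k+\lceil\log L\rceil$ in the first $d-1$ fields and $\hat\sigma$ in the last.

(a) Level $k$ has mass $\Theta(2^{\gamma k}/Z)$, and $\Theta(L^{d-1})$ tuples of levels have sum $m$. Both schemes therefore succeed with probability at least
$$\Omega(L^{d-1}2^{\gamma m}/Z^d)=L^{\gamma-o(1)}2^{\gamma L}/Z^d.$$

Now take a prefix code with profile $\alpha$. Any $t$ elements have mass at most $t^\gamma/(\gamma Z)$. So the entries of total length $n$ have probability at most
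$$\frac{2^{\gamma n}}{(\gamma Z)^d}\sum_{\ell_1+\dots+\ell_d=n}\ \prod_j\alpha(\ell_j)^\gamma.$$
By the inequality of arithmetic and geometric means,
$$\prod_j\alpha(\ell_j)^\gamma\le\frac1d\sum_i\prod_{j\ne i}\alpha(\ell_j).$$
Kraft's inequality then bounds the sum over tuples by 1. Summing over $n\le L'$ gives $P_{pre}(L')=O(2^{\gamma L'}/Z^d)$ for every $L'$. This proves the first two claims.

For $d=2$, take all pairs whose levels sum to $L-11-\lceil\log L\rceil$. There are at most $2^{L-11}$ of them, and their mass is $\Omega(\sqrt L\,2^{L/2}/Z^2)$. Theorem 10 gives the last claim.

(b) Level $k$ has mass $\Theta(2^{-k})$. The single code above fails with probability $O(m^{d-1}2^{-m})=L^{2d-2+o(1)}2^{-L}$.

Given a prefix code and a constant $C$, call a level *heavy* if its codewords have Kraft sum greater than $C/L$. Fewer than $L/C$ levels are heavy. In any other level $k$, at least half the elements have no codeword or have one longer than $k+\log(L/2C)$.

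Let $n=\lceil L-d\log(L/2C)\rceil$. At least $(L/2)^{d-1}/(d-1)!$ tuples of levels have sum $n$, and at most $dL^{d-1}/C$ of them contain a heavy level. For a large enough $C$, this leaves $\Omega(L^{d-1})$ tuples. Each contributes failing entries of mass $\Omega(2^{-n})=\Omega(L^d2^{-L})$. ∎

Theorems 12(a) and 13(a) establish the prefix column of Table II. Theorems 12(b), 12(c) and 13(a) give the factors $L^{1-1/d+o(1)}$ and $\Theta(\sqrt L)$ stated in the Introduction.

## VI. Conclusion

We determined the leading term of the worst-case width that a fixed-width memory pays for keeping one dictionary. For two identically distributed fields, the $\log L$ penalty of a single prefix code comes entirely from the prefix restriction. For three or more fields, a logarithmic penalty remains for every single code, and its coefficient depends on which separate codes are being replaced.

The results for general $d$ are asymptotic, and Construction 1 is not intended for small widths. Three questions remain open:

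- Can the lengthening in Theorem 5 be made constant?
- Does Theorem 9 hold for identically distributed fields?
- Can the exactly optimal single code for two fields be found in polynomial time?
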